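# On the exact finite-sample relationship between Chatterjee's and Spearman's correlation coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2023) asked how large Spearman's sample correlation can be when Chatterjee's sample correlation is below a given level $\epsilon\in(0,1)$, and left the resulting integer program open. We solve it exactly: for every $n\ge 6$ and every such $\epsilon$, we give a closed formula for the optimum and construct optimal ranks. We also determine the limit of the joint range of Spearman's correlation and the two directed Chatterjee correlations. In large samples, Spearman's correlation can reach $1-1/\sqrt{27}\approx0.808$ when one Chatterjee correlation vanishes, and $(3+\sqrt3)/6\approx0.789$ when both do. Neither constant can be exceeded. Finally, we show that such configurations are exponentially unlikely under i.i.d. sampling, uniformly over all continuous distributions.

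## 1 Introduction

Two correlation coefficients computed from the same data can give very different impressions, and it is a classical problem to determine how far they can disagree. For the coefficients of Kendall and Spearman, this line of work runs from Durbin & Stuart (1951) [7] to Schreyer et al. (2017) [9]. The problem is of particular interest for Spearman's correlation and the correlation of Chatterjee (2021) [5], since the first responds to a global trend and the second to the behavior of neighboring observations.

Consider $n$ pairs $(X_i,Y_i)$ without ties, listed in increasing order of $X$, and let $R_i$ be the rank of the $i$th $Y$-value. The two coefficients are
$$\xi_n(X,Y)=1-\frac{3\sum_{i=1}^{n-1}|R_{i+1}-R_i|}{n^2-1},\qquad S_n(X,Y)=1-\frac{6\sum_{i=1}^n(R_i-i)^2}{n^3-n}.$$
Zhang (2023) [10] proved that they are asymptotically independent under the null hypothesis and combined them into a max-type test. A symmetric version, which also uses $\xi_n(Y,X)$, was developed in [11]. To measure how complementary the coefficients are, Section 3 of [10] poses the following open problem for $0<\epsilon<1$:
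$$\text{maximize } |S_n| \text{ over all permutations } R \text{ of } \{1,\dots,n\} \text{ with } \xi_n<\epsilon. \tag{1}$$
A construction in [10] gives the asymptotic lower bound $1-\sqrt{2/27}\,(1-\epsilon)^{3/2}$.

Later work has dealt with the population coefficients $\xi$ and $\rho$. Ansari & Rockel (2025) [1] found the exact range of $(\xi,\rho)$ over all copulas, and further regions of this kind appear in [2, 8]. These results do not apply to (1), because $\xi_n$ need not obey the inequalities satisfied by $\xi$. For instance, $\rho-\xi\le0.4$ for every copula, whereas Zhang's ranks have a much larger gap (see Remark 1(e) of [1]). To our knowledge, (1) has not been solved even asymptotically. We consider three questions:

(a) What is the exact value of (1)?

(b) Which values can $\xi_n(X,Y)$, $\xi_n(Y,X)$ and $S_n$ take together in large samples?

(c) Can i.i.d. sampling produce the extremal behavior, if the distribution may depend on $n$?

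Our main result, Theorem 1 in Section 2, answers (a). Section 3 answers (b) with an explicit three-dimensional region. Section 4 gives a negative answer to (c), and Section 5 discusses what remains open.

## 2 Exact solution for finite samples

For a permutation $R$, define the nonnegative integers
$$e(R)=\sum_{i=1}^{n-1}|R_{i+1}-R_i|-(n-1),\qquad q(R)=\frac12\sum_{i=1}^n(R_i-i)^2=\sum_{i=1}^n i(i-R_i).$$
Let $q_n(E)=\min\{q(R):e(R)\ge E\}$. Reversing $R$ preserves $\xi_n$ and changes the sign of $S_n$. The value of (1) is therefore
$$1-\frac{12\,q_n(E)}{n^3-n},\qquad E=\max\left\{0,\left\lfloor\frac{(n-1)(n-2)-\epsilon(n^2-1)}{3}\right\rfloor+1\right\}.\tag{2}$$
We assume $n\ge6$, since smaller $n$ involve at most 120 permutations. For $\epsilon>0$ we then have $E\le (n-1)(n-2)/3+1\le(n-2)^2/2$. Write
$$n=2m+2+\nu,\qquad \nu\in\{0,1\}.$$

We first split a permutation into parts whose contributions to $e$ and $q$ can be estimated separately. A position $1<i<n$ is a *peak* if $R_i$ exceeds both neighbors, a *valley* if it is below both, and *neutral* otherwise. A *run* is a maximal interval of positions on which $R$ is monotone. An *inner descent* is a descending run from a peak to a valley. Each of the two *ends*, positions $1$ and $n$, is called ascending or descending according to the run that contains it. Put $\varphi(g)=\lceil 3g^2/4\rceil+g$.

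**Lemma 1.** *Suppose $R_1<R_n$, and let $R$ have $\ell$ inner descents, $\tau$ descending ends and $d$ neutral positions. Then $n=2\ell+2+\tau+d$. The parts of $R$ can be given integer parameters as in Table 1, so that $e(R)$ is at most the total gain and $q(R)$ is at least the total cost.*

**Table 1.** The parts of a permutation.

| Part | Parameter | Gain | Cost |
|---|---|---|---|
| $j$th inner descent from the right | $1\le h\le j$ | $4h-2$ | $h^2$ |
| ascending end | $v\ge0$ | $v$ | $v(v+1)$ |
| descending end | $u\ge1$ | $3u-2$ | $u^2$ |
| neutral position | $0\le\gamma\le2\ell+1$ | $\gamma$ | $\varphi(\lceil\gamma/2\rceil)$ |

*Proof.* There are $\ell+\tau$ descending and $\ell+1$ ascending runs, which gives the formula for $n$.

Let $\sigma_i=\operatorname{sign}(R_{i+1}-R_i)$, with $\sigma_0=\sigma_n=0$, and let $c_i=\sigma_{i-1}-\sigma_i$. Thus $c_i$ is $2$ at peaks, $-2$ at valleys, $0$ at neutral positions and $\pm1$ at the ends. Summation by parts gives
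$$\sum_i|R_{i+1}-R_i|=\sum_i c_iR_i,\qquad \sum_i ic_i=\sum_i\sigma_i.\tag{3}$$
Let $\mathcal I=\{(i,j):i<j,\ R_i>R_j\}$ be the set of inversions. The difference $R_i-i$ is the number of inversions starting at $i$ minus the number ending at $i$. Hence
$$e(R)=\sum_{(i,j)\in\mathcal I}(c_i-c_j)-2\,\#\{i:\sigma_i=-1\},\qquad q(R)=\sum_{(i,j)\in\mathcal I}(j-i).\tag{4}$$
The second identity is classical [7].

Call an inversion *useful* if $c_i>c_j$. Dropping all other inversions from (4) gives an upper bound for $e$ and a lower bound for $q$. We distribute the remaining terms among the parts.

The negative term in (4) amounts to $-2$ for each inner descent, each descending end, and each neutral position on a descending run. If $i$ and $j$ are not neutral, then $j-i$ is the sum of their *reduced distance*, measured after deleting the neutral positions, and one unit for each neutral position between them. We charge these units to the neutral positions.

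*Inner descents.* The peak of the $j$th inner descent from the right has $j$ valleys to its right, at reduced distances $1,3,\dots,2j-1$. Let $h\ge1$ of them be lower than the peak. These inversions give gain $4h-2$ and cost at least $h^2$.

*Ends.* Assign to the left end its inversions with valleys, and let $v$ or $u$ be their number. For an ascending end, each has $c_i-c_j=1$, and the available reduced distances are $2,4,\dots$. For a descending end, each has $c_i-c_j=3$, the distances are $1,3,\dots$, and $u\ge1$. This gives the entries of Table 1. The right end is treated symmetrically, using its inversions with peaks. As $(1,n)\notin\mathcal I$, every useful inversion between non-neutral positions has now been assigned exactly once.

*Neutral positions.* Let a neutral position $p$ have $a$ useful inversions $(i,p)$ and $b$ useful inversions $(p,j)$. Each of the $ab$ pairs $(i,j)$ is then a useful inversion, and charges one unit to $p$. The positions $i$ begin descending runs, so they are at least 2 apart. Likewise the positions $j$ are at least 2 apart.

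If $p$ is on an ascending run, none of these positions is adjacent to $p$. With $g=a+b$, the cost is at least
$$a(a+1)+b(b+1)+ab\ge 3g^2/4+g.$$
If $p$ is on a descending run, then $a,b\ge1$. With $g=a+b-1$, the cost is at least
$$a^2+b^2+ab\ge3(g+1)^2/4\ge 3g^2/4+g.$$
The cost is an integer, so in both cases it is at least $\varphi(g)$.

At most one of these inversions involves an end, since otherwise $R_1>R_p>R_n$. The gain $\gamma$ is $2g-1$ if one does and $2g$ if none does. Thus $\gamma\ge0$ and $g=\lceil\gamma/2\rceil$. Finally, the peaks to the left of $p$ and the valleys to its right number at most $\ell$ in the ascending case, and at most $\ell+1$ in the descending case. In both cases $\gamma\le2\ell+1$. ∎

Next we introduce a Lagrange multiplier. Fix an odd integer $k$ with $3\le k\le2m+1$, and define the *score* of a part as $(k/4)\cdot\text{gain}-\text{cost}$. With $v_0=(k-4)/8$ and $u_0=3k/8$, the scores in the first three rows of Table 1 are
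$$\pi(h)=\frac{k^2-2k}{4}-\Big(h-\frac k2\Big)^2,\qquad v_0^2-(v-v_0)^2,\qquad u_0^2-\frac k2-(u-u_0)^2.$$
Set
$$\theta=\begin{cases}1/4,&k\equiv\pm1\pmod 8,\\ 3/4,&k\equiv\pm3\pmod 8.\end{cases}$$
The sum $u_0+v_0$ is an integer, and both $u_0$ and $v_0$ are at distance $\delta=(1-\theta)/2$ from the nearest integer. The best possible scores of these three kinds of parts are therefore
$$\pi_j=\max_{1\le h\le j}\pi(h),\qquad \alpha=v_0^2-\delta^2,\qquad \beta=u_0^2-k/2-\delta^2.$$
We note that
$$\pi_m=\frac{k^2-2k-1}{4},\qquad \beta-\alpha=\frac{k^2-3k-2}{8}=\frac{\pi_m}{2}-\frac{k+1}{8}.\tag{5}$$
The *shortfall* of such a part is its best possible score minus its actual score. For an inner descent it is a nonnegative integer. For an end it is $0$, $\theta$, or at least $2-\theta$.

Call $R$ *standard* if $R_1<R_n$, $d=0$ and $\tau\le1$. Then $\ell=m$ and $\tau=\nu$, so the total score is at most $H_k=\sum_{j=1}^m\pi_j+2\alpha+\nu(\beta-\alpha)$. Explicitly,
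$$H_k=\frac{(n-2)(k^2-2k-1)}{8}-\frac{(k^2-1)(k-3)}{24}+\frac{(k-4)^2}{32}-\frac{(1-\theta)^2}{2}-\frac{\nu(k+1)}{8}.\tag{6}$$
For an integer $E$ and a permutation $R$, define
$$L_k(E)=\frac{kE}{4}-H_k,\qquad \Delta(R)=q(R)-L_k(e(R)).$$
Being a sum of scores, $H_k$ is a multiple of $1/4$. The numbers $0,\theta,2\theta,2-\theta$ are distinct modulo 1, so we can define $\eta_k(E)$ by
$$\eta_k(E)\in\{0,\ \theta,\ 2\theta,\ 2-\theta\},\qquad L_k(E)+\eta_k(E)\in\mathbb Z.\tag{7}$$

The next lemma shows that, apart from three cases with small $k$, non-standard permutations lose too much to affect the rounding in (7). Its proof is in the Appendix.

**Lemma 2.** *(i) If $R$ is standard and $e(R)\ge E$, then $q(R)\ge L_k(E)+\eta_k(E)$.*

*(ii) If $R$ is not standard, then $\Delta(R)\ge1$, except in the following cases.*

- *For $k=3$ and $n$ even, $\Delta(R)\ge1/2$. Equality requires $e(R)\equiv n\pmod4$ and $e(R)\le3n-16$.*
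- *For $k=3$ and $n$ odd, $\Delta(R)\ge-1/4$.*
- *For $k=5$ and $n$ odd, $\Delta(R)\ge1/2$.*

For the matching construction, let $P_k=2mk-(k^2-1)/2$. Note that $P_k\equiv2m\pmod4$.

**Lemma 3.** *Let $P\in\{P_{k-2},P_{k-2}+4,\dots,P_k\}$. Prescribe a left end parameter $0\le v\le(k-1)/2$. Prescribe a right end parameter $0\le v'\le(k-1)/2$ if $n$ is even, or $1\le u\le(k+1)/2$ if $n$ is odd. Let $x$ be the total gain of the two ends. Then there is a standard $R$ with $e(R)=P+x$ for which $\Delta(R)$ is the total shortfall of the two ends. If $n$ is even, it satisfies $R_n=n-v'$.*

*Proof.* We give each position a real key and let $R$ be the ranks of the keys. For $1<i<n$, the key is $i$ if $i$ is odd and $i+k\pm\frac12$ if $i$ is even. There are $m-(k-1)/2=(P_k-P_{k-2})/4$ even positions $i$ with $i+k<n$. Use the plus sign for $(P-P_{k-2})/4$ of them, and the minus sign at all other even positions.

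Position 1 gets the key $2v+\frac54$. Position $n$ gets the key $i_0+k-\frac34$, where $i_0=n-2v'$ for even $n$ and $i_0=n+1-2u$ for odd $n$.

By the bounds on the parameters, the first key is below the last key and below all keys at even interior positions. The last key is above all keys at odd interior positions. Thus $R$ is standard, with peaks at the even interior positions and valleys at the odd ones.

All inversions are useful. Those belonging to any one part have the shortest available distances, so both inequalities in Lemma 1 are equalities. The ends have the prescribed parameters. The $j$th inner descent has $h=\min\{j,(k-1)/2\}$, increased by one where the plus sign was used. Hence the inner descents have no shortfall, and their total gain is $P$. ∎

We can now state the main theorem, which solves problem (1) through (2). Let
$$T_k=nk-\frac{2k^2+7k+2}{4}.$$

**Theorem 1.** *Let $n\ge6$, and let $E$ be an integer with $0\le E\le(n-2)^2/2$. If $E\le2m$, then $q_n(E)=\lceil E/2\rceil$. Otherwise, let $k$ be the smallest odd integer $k\ge3$ with $E<T_k$. Then*
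$$q_n(E)=\frac{kE}{4}-H_k+\eta_k(E)-\chi,$$
*where $H_k$ and $\eta_k$ are given by (6) and (7). Here $\chi=1$ in the following cases, and $\chi=0$ otherwise:*

- *(A) $k=3$, $n$ is even, $E\equiv n\pmod4$ and $E\le3n-16$;*
- *(B) $k=3$, $n$ is odd and $E\not\equiv n+2\pmod4$;*
- *(C) $k=5$, $n$ is odd and $E\equiv n-1\pmod4$.*

*Proof.* Since $|z|-1\le2\max(-z,0)+z-1$ and $R_n-R_1\le n-1$, we have
$$e(R)\le2\sum_{i:\,R_i>R_{i+1}}(R_i-R_{i+1})\le2\sum_{(i,j)\in\mathcal I}(R_i-R_j)=2q(R).$$
The last step is (4) applied to $R^{-1}$. Applying the first $j$ of the transpositions $(2,3),(4,5),\dots,(2m,2m+1)$ to the identity gives $e=2j$ and $q=j$. This settles the case $E\le2m$.

Now let $E>2m$. Since $T_1<2m+1$ and $T_{2m+1}>(n-2)^2/2$, we have $k\le2m+1$ and $T_{k-2}\le E<T_k$. Write $L=L_k(E)$ and $\eta=\eta_k(E)$. From (6), $H_3=m/2-\nu/4$, and $H_5=7m/2-1$ for odd $n$. It follows that:

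- in case (A), $\eta=3/2$;
- for $k=3$ and $n$ odd, (B) holds exactly when $\eta\ne0$;
- for $k=5$ and $n$ odd, (C) holds exactly when $\eta=3/2$.

*Lower bound.* Let $e(R)\ge E$. Standard permutations are covered by Lemma 2(i). For the others,
$$q(R)-L=\Delta(R)+\frac k4\,(e(R)-E),$$
and by integrality it suffices to show that this exceeds $\eta-\chi-1$. This is clear when $\Delta(R)\ge1$, because $\eta<2$.

In the three remaining cases of Lemma 2(ii), we have $\eta\le3/2$.

- If $k=3$ and $n$ is odd, then $\eta-\chi-1\le-1/2<\Delta(R)$.
- If $k=5$ and $n$ is odd, then $\eta-\chi-1\le1/4<\Delta(R)$.
- If $k=3$ and $n$ is even, failure would require $\chi=0$, $\Delta(R)=1/2$ and $e(R)=E$. The last two conditions imply (A), which contradicts $\chi=0$.

*A permutation with $q=L+\eta$.* Choose $s=\pm1$ so that $v_0+s\delta$ is an integer. Consider the integer end parameters $v=v_0+st_1$ and either $v'=v_0+st_2$ (for even $n$) or $u=u_0-st_2$ (for odd $n$), where
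$$(t_1,t_2)=(\delta,\delta),\quad(\delta-1,\delta),\quad(\delta-1,\delta-1),\quad(\delta+1,\delta).$$
The total shortfalls of these four choices are $0$, $\theta$, $2\theta$ and $2-\theta$.

Put $x_0=2v_0$ for even $n$ and $x_0=v_0+3u_0-2$ for odd $n$. The total gain $x$ of the ends satisfies $x-x_0=s(t_1+t_2)$ or $x-x_0=s(t_1-3t_2)$, respectively. In both cases the four choices give four consecutive integers $x$, each with $|x-x_0|\le7/4$. Select the one with $E-x\equiv2m\pmod4$.

Direct substitution gives
$$T_k=P_k+x_0+\frac{3\nu}{2},\qquad T_{k-2}=P_{k-2}+x_0-\frac{1+\nu}{2}.$$
Hence $P_{k-2}-4<E-x<P_k+4$, and $P=E-x$ is allowed in Lemma 3.

The end parameters satisfy $-1\le v,v'\le(k+7)/8$ and $1\le u\le(3k+7)/8$. Being integers, they are also allowed, unless $v$ or $v'$ equals $-1$. In that event we replace $-1$ by $0$, which keeps the cost and raises the gain. Lemma 3 now gives $R$ with $e(R)\ge E$ and $q(R)-L\in\{0,\theta,2\theta,2-\theta\}$. Since $q(R)$ is an integer, $q(R)=L+\eta$.

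*A permutation with $q=L+\eta-1$ in cases (A)–(C).* In case (A), $E=2m-2+4r$ with $1\le r\le m-2$. Apply Lemma 3 with length $n-2$, $k=3$ and $v=v'=0$, and append two fixed points. This gives $e=E$ and $q=m-1+3r=L+1/2$.

In cases (B) and (C), apply Lemma 3 with length $n-1$, $v=0$ and $v'\in\{0,1\}$, and append one fixed point. Appending it keeps $q$ and raises $e$ by $v'$.

For $k=3$ we obtain
$$e=2m+4r+2v',\qquad q=m+3r+2v',\qquad 0\le r\le m-1.$$
In case (B) we have $E\le6m-2$. According as $E-2m\equiv0,2,3\pmod4$, take $e=E,\,E,\,E+1$. Then $q-L=-\frac14,\frac14,\frac12$, which equals $\eta-1$ each time.

In case (C) we have $E=6m-2+4r$ with $1\le r\le m-2$. Taking $k=5$ and $v'=1$ gives $e=E$ and $q=4m-1+5r=L+1/2$. ∎

**Remark 1.** For $k\ge9$ the value $-1$ never occurs in the construction, so $e(R)=E$. In this range, Theorem 1 also gives the maximum of $|S_n|$ for each exact value of $\xi_n$.

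**Remark 2.** The first numerical example in [10] has $n=100$, $e=3042$, $\xi_n\approx0.058$ and $S_n\approx0.753$. Theorem 1 gives $k=39$, $H_k=15422.5$, $\eta=0$ and $q_{100}(3042)=14237$. The optimum at the same value of $\xi_n$ is thus $S_n\approx0.829$. For the second example, with $n=130$ and $e=4802$, we get $k=47$ and $q_{130}(4802)=26590$. This raises $S_n$ from $0.779$ to $0.855$.

The other extremal case in [10], with $\xi_n$ large and $|S_n|$ small, has a much simpler sharp form.

**Theorem 2.** *If $E\ge0$ is an integer and $2E(E+1)(E+2)\le n^3-n$, then*
$$\min\{|S_n|:e(R)\le E\}=1-\frac{2E(E+1)(E+2)}{n^3-n}.$$
*Consequently, for fixed $0<\epsilon<1$, the largest $\xi_n$ compatible with $|S_n|<\epsilon$ is*
$$1-\frac3n\left[1+\Big(\frac{1-\epsilon}{2}\Big)^{1/3}\right]+O(n^{-2}).$$

*Proof.* Reversing $R$ if necessary, assume that the value $1$ precedes the value $n$. For $1\le t<n$, let $b_t\ge1$ count the indices $i$ for which exactly one of $R_i,R_{i+1}$ is at most $t$. Then $e(R)=\sum_t(b_t-1)$.

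If $b_t=1$, the values $1,\dots,t$ occupy the first $t$ positions. Cutting at all such $t$ splits $R$ into blocks of lengths $n_j$ with $\sum_j(n_j-1)\le E$. Therefore
$$q(R)\le\sum_j\frac{n_j^3-n_j}{6}\le\frac{E(E+1)(E+2)}{6}.$$
Reversing the first $E+1$ entries of the identity gives $e=E$ and attains this bound. The last assertion follows by taking the least $E$ for which the minimum is below $\epsilon$. ∎

## 3 The symmetric case: which triples can occur?

Let $\mathcal K_n$ be the set of values of $(\xi_n(X,Y),\xi_n(Y,X),S_n)$ over all permutations of length $n$. Here $\xi_n(Y,X)$ is computed from $R^{-1}$. We describe the limit of $\mathcal K_n$ by attaching two signs to each observation, which record whether it is a peak or a valley in each of the two directions.

Call a random vector $(U,V,A,B)$ *admissible* if both $(U,A)$ and $(V,B)$ are uniform on $[0,1]\times\{-1,1\}$. Its *profile* is
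$$\big(1-6\,\mathbb E[AV],\ \ 1-6\,\mathbb E[BU],\ \ 12\,\mathbb E[UV]-3\big).$$
The first two coordinates are at least $-1/2$, since $\mathbb E|V-1/2|=\mathbb E|U-1/2|=1/4$.

The second part of the next lemma changes the local structure of a permutation while keeping its global shape. This is a familiar idea in the theory of permutation limits; see Bevan (2022) [3].

**Lemma 4.** *(i) Every subsequential limit of points of $\mathcal K_n$, as $n\to\infty$, is a profile.*

*(ii) If $(x_0,y_0,s)$ is a profile, $x_0\le x\le1$ and $y_0\le y\le1$, then the distance from $(x,y,s)$ to $\mathcal K_n$ tends to zero.*

*Proof.* (i) Let $c_i$ and $c_i'$ be the coefficients in (3) for $R$ and $R^{-1}$. Draw $I$ uniformly from $\{1,\dots,n\}$ and set $U=I/n$, $V=R_I/n$. Given $I$, draw signs $A$ and $B$ with means $c_I/2$ and $c'_{R_I}/2$.

The partial sums of $c_i$ and of $c'_i$ are bounded by 1 in absolute value. Hence every weak limit of $(U,V,A,B)$ is admissible. By (3), its profile is the limit of the three correlations.

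(ii) Take an i.i.d. sequence $(U_i,V_i,A_i,B_i)$ with the given profile, and fix an integer $K$. All $o(\cdot)$ terms below hold almost surely as $n\to\infty$. Order the first $n$ points in two ways. The $X$-order lists the strips $(j-1)/K<U\le j/K$ one after another, with any order inside each strip. The $Y$-order does the same with $V$.

The ranks divided by $n$ are then uniformly within $1/K+o(1)$ of $U_i$ and $V_i$. Up to errors $O(1/K)+o(1)$, we therefore have $S_n=s$ and $\xi_n(X,Y)=1-3\Omega/n$. Here $\Omega$ is the sum of the absolute differences of consecutive $V_i$ along the $X$-order. It does not depend on the $Y$-order.

Sorting each strip by $V$ gives $\Omega\le2K$. On the other hand, all but $o(n)$ points of each strip can be listed with alternating signs $A_i$. This gives
$$\Omega\ge2\sum_iA_iV_i-o(n)=\frac{(1-x_0)n}{3}-o(n).$$
These two orders are connected by adjacent swaps within strips, and each swap changes $\Omega$ by at most 2. So some $X$-order has $\Omega=(1-x)n/3+o(n)$.

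Choose the $Y$-order separately, in the same way, using the signs $B_i$. The upper limit of the distance is then $O(1/K)$, and $K$ was arbitrary. ∎

It remains to solve an optimal transport problem between two copies of $[0,1]\times\{-1,1\}$. We do this with explicit dual potentials, a method used for other correlation regions by Ansari & Rockel (2026) [2].

**Lemma 5.** *Let $0<\kappa<1/2$ and $0\le w\le1/2$. There is a profile $(x_*,y_*,s_*)$ with*
$$x_*=1-6\kappa(1-\kappa),\qquad y_*=1-6\kappa(1-2\kappa)-24\kappa^2w(1-w),$$
$$s_*=1-6\kappa^2+8\kappa^3-4\kappa^3(6w^2-8w^3).$$
*With $\mu=\kappa w$ and $\lambda=(\kappa-\mu)(1-2\kappa+2\mu)/(1-2\kappa)$, every profile $(x,y,s)$ satisfies*
$$s\le s_*+2\lambda(x-x_*)+2\mu(y-y_*).\tag{8}$$

*Proof.* Let $(V,B)$ be uniform, and put
$$W=V+\mu B,\qquad t_{-1}=\kappa-\mu,\qquad t_{1}=1-\kappa+\mu.$$
Set $A=1$ if $W>t_B$, and $A=-1$ otherwise. Each sign has probability $1/2$. The conditional distribution functions $F_{\pm1}$ of $W$ given $A=\pm1$ have densities
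$$F_{-1}'=\mathbf 1_{(-\mu,\,t_{-1})}+\mathbf 1_{(\mu,\,t_1)},\qquad F_1'=\mathbf 1_{(t_{-1},\,1-\mu)}+\mathbf 1_{(t_1,\,1+\mu)}.\tag{9}$$
With $U=F_A(W)$, the vector $(U,V,A,B)$ is admissible. By (9),
$$U-V=\begin{cases}\min\{\kappa,\max\{0,V+2\mu B\}\},&V<\kappa,\\ \kappa B,&\kappa<V<1-\kappa.\end{cases}$$
The case $V>1-\kappa$ follows from the symmetry $(U,V,A,B)\mapsto(1-U,1-V,-A,-B)$. Integration gives
$$\mathbb E[AV]=\kappa(1-\kappa),\qquad \mathbb E[BU]=\kappa(1-2\kappa)+4\kappa^2w(1-w),$$
$$\mathbb E(U-V)^2=\kappa^2(1-2\kappa)+\kappa^3\Big(\frac23+4w^2-\frac{16}{3}w^3\Big).$$
Since $12\,\mathbb E[UV]-3=1-6\,\mathbb E(U-V)^2$, the profile is as stated.

For (8), let $G_{\pm1}$ be antiderivatives of $F_{\pm1}$, and let $\Gamma(t)=G_1(t)-G_{-1}(t)+2\lambda t$. Because $\mu\le\kappa/2$, (9) shows that $F_{-1}-F_1\le2(\kappa-\mu)$, with equality on $[t_{-1},t_1]$. As $\lambda\ge\kappa-\mu$, the function $\Gamma$ is nondecreasing. Moreover,
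$$\Gamma(t_1)-\Gamma(t_{-1})=2(\lambda-\kappa+\mu)(1-2\kappa+2\mu)=4\lambda\mu.$$
Choose the constants of integration so that $\Gamma(t_{\pm1})=\pm2\lambda\mu$. Then
$$[G_1(W)+\lambda V]-[G_{-1}(W)-\lambda V]=\Gamma(W)-\Gamma(t_B).\tag{10}$$

The conjugates $G_a^*(u)=\sup_t\{ut-G_a(t)\}$ are bounded on $[0,1]$. For an arbitrary admissible vector, again with $W=V+\mu B$, we have
$$UV+\mu BU+\lambda AV=UW+\lambda AV\le G_A^*(U)+\max_{a=\pm1}\{G_a(W)+\lambda aV\}.$$
The first term on the right depends only on $(U,A)$, and the second only on $(V,B)$. So the right side has the same expectation for all admissible vectors.

For the vector constructed above, equality holds: $U=G_A'(W)$, and $A$ attains the maximum by (10). That vector therefore maximizes $\mathbb E[UV+\mu BU+\lambda AV]$, which is (8). ∎

For $-1/2\le x\le1$, define
$$\kappa(x)=\frac12\left(1-\sqrt{\frac{1+2x}{3}}\right),\qquad \psi(x)=1+x-\Big(\frac{1+2x}{3}\Big)^{3/2}.$$
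With $\kappa=\kappa(x)$, these satisfy $x=1-6\kappa(1-\kappa)$ and $\psi(x)=1-6\kappa^2+8\kappa^3$. Put $M(1,1)=1$, and for $x\le y\le 1$ with $x<1$ put
$$M(x,y)=M(y,x)=\psi(x)-4\kappa(x)^3\,[1-\psi(z)],\qquad z=\min\left\{1,\ \frac{y-x}{4\kappa(x)^2}-\frac12\right\}.$$
The function $M$ is continuous on $[-1/2,1]^2$.

**Theorem 3.** *As $n\to\infty$, the sets $\mathcal K_n$ converge in Hausdorff distance to*
$$\mathcal K=\{(x,y,s):-1/2\le x,y\le1,\ |s|\le M(x,y)\}.$$

*Proof.* The set of profiles is convex and is symmetric in $x$ and $y$. It is also invariant under $s\mapsto-s$, as is seen by replacing $(U,B)$ with $(1-U,-B)$.

Let $-1/2<x<1$ and $x\le y\le1$. Apply Lemma 5 with $\kappa=\kappa(x)$ and $w=\kappa(z)$. Then
$$x_*=x,\qquad y_*=\min\{y,\ x+6\kappa^2\},\qquad s_*=M(x,y),$$
and $\mu=0$ whenever $y_*<y$. By (8), every profile $(x',y',s)$ with $x'\le x$ and $y'\le y$ has $|s|\le M(x,y)$. This extends to $x=-1/2$ by continuity and is trivial for $x=1$. By Lemma 4(i), all subsequential limits of points of $\mathcal K_n$ lie in $\mathcal K$.

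Conversely, $(x_*,y_*,s)$ is a profile whenever $|s|\le M(x,y)$, by convexity. Lemma 4(ii) then shows that every point of a dense subset of $\mathcal K$ is approached by $\mathcal K_n$. Compactness completes the proof. ∎

**Remark 3.** Since $M(x,y)\le M(x,1)=\psi(x)$ and $\psi$ is increasing, the value of (1) converges to
$$\psi(\epsilon)=1+\epsilon-\Big(\frac{1+2\epsilon}{3}\Big)^{3/2}.$$
As $\epsilon\downarrow0$ this tends to $1-1/\sqrt{27}\approx0.808$, compared with $0.728$ for the construction in [10]. Using both directions of Chatterjee's correlation lowers the constant only to $M(0,0)=(3+\sqrt3)/6\approx0.789$. These are the strongest monotone trends, asymptotically, that Chatterjee's test and its symmetrization can miss in a given data set.

## 4 Comparison with i.i.d. samples

For a copula $C$, let $(U,V)\sim C$ and $h_t(u)=\mathbb P(V\le t\mid U=u)$. The population coefficients are
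$$\xi(C)=6\int_0^1\!\!\int_0^1h_t(u)^2\,du\,dt-2,\qquad \rho(C)=12\,\mathbb E[UV]-3.$$
Theorem 1 of [1] determines the set $\mathcal R$ of all pairs $(\xi(C),\rho(C))$. We use only its conclusion that $\mathcal R$ is compact and convex.

For a fixed distribution, $(\xi_n,S_n)$ converges to a point of $\mathcal R$. The convergence is not uniform over distributions, which is related to the discontinuity of $\xi$ studied by Bücher & Dette (2024) [4]. One might therefore try to reproduce the alternating ranks of Lemma 3 with a distribution that oscillates on the scale $1/n$. The next theorem shows that this fails.

**Theorem 4.** *There are absolute constants $C_1,C_2>0$ such that, for every $n\ge4$ and every i.i.d. sample from a distribution with continuous marginals,*
$$\mathbb P\big\{\operatorname{dist}\big((\xi_n,S_n),\mathcal R\big)>r\big\}\le C_1e^{-C_2nr^2}\qquad\text{for all } r>0.$$

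*Proof.* We may assume that the sample $(U_i,V_i)$ is drawn from a copula $C$. Regard the $U_i$ as points of the circle $\mathbb R/\mathbb Z$, let $i^+$ be the index of the next point after $U_i$, and define
$$\tilde\xi_n=1-\frac3n\sum_{i=1}^n|V_{i^+}-V_i|.$$
The gap $Z$ following $U_1$ has the Beta$(1,n-1)$ distribution and is independent of $U_1$. Conditioning on all the $U_i$ and using $|a-b|=\int_0^1(\mathbf 1_{a\le t}-\mathbf 1_{b\le t})^2dt$, we get
$$\mathbb E\tilde\xi_n=6\int_0^1\mathbb E\int_0^1h_t(u)\,h_t(u+Z)\,du\,dt-2,$$
where addition is modulo 1.

Let $D,D'$ be uniform on $[0,1]$ and let $W\sim\text{Beta}(3,n-3)$, all independent. Since $|D-D'|\sim\text{Beta}(1,2)$, the product $W|D-D'|$ has the same distribution as $Z$. The inner integral above is an even function of $Z$, so we may replace $Z$ by $W(D-D')$. For fixed $w$,
$$\mathbb E\int_0^1h_t(u)\,h_t(u+w(D-D'))\,du=\int_0^1\big[\mathbb E\,h_t(u-wD)\big]^2du.$$
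The expression in brackets is the conditional distribution function for the copula $C_w$ of $(U+wD \bmod 1,\,V)$. We obtain the exact identity
$$\mathbb E\tilde\xi_n=\mathbb E\,\xi(C_W).$$
By convexity, the point $(\mathbb E\tilde\xi_n,\mathbb E\rho(C_W))$ belongs to $\mathcal R$. The shift moves $U$ by at most $w$ in mean absolute value, so $|\rho(C_w)-\rho(C)|\le6w$. Hence $|\mathbb E\rho(C_W)-\rho(C)|\le18/n$.

It remains to bound the fluctuations. Let $K_n$ be the larger of the Kolmogorov distances of the two empirical marginals from the uniform distribution. Then
$$|\xi_n-\tilde\xi_n|+\Big|S_n-\frac{12}{n}\sum_iU_iV_i+3\Big|=O(K_n+1/n),$$
with an absolute constant. The Dvoretzky–Kiefer–Wolfowitz inequality applies to $K_n$, and Hoeffding's inequality to $\sum_iU_iV_i$. Replacing one observation changes $\tilde\xi_n$ by at most $6/n$, so the bounded differences inequality applies to it, as in [5]. Combining the three bounds proves the theorem. The $O(1/n)$ terms are absorbed into the constants. ∎

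## 5 Discussion and conclusions

Zhang's optimization problem has a closed-form solution, and its value is attained by interleaving two increasing sequences, with small adjustments at the ends. The attainable region is much larger than the population region. For example, $|S_n|-\xi_n$ can approach $1$, while the population gap is at most $0.4$.

Theorem 4 indicates which bound is relevant in practice. For i.i.d. data the population region applies up to an error of order $n^{-1/2}$, without any smoothness assumption. A pair $(\xi_n,S_n)$ far outside it is therefore evidence against the i.i.d. model itself. With a fixed design, such as equally spaced time points, independent responses can produce any prescribed permutation, and the bounds of Sections 2 and 3 are the sharp ones.

Two finite-sample questions remain. First, Theorem 1 covers all thresholds needed for (1), but not all possible thresholds. The maximum of $e$ is $\lfloor n^2/2\rfloor-n$ by Daly & Vojtěchovský (2009) [6], and we have not treated the last $n-2$ values of $E$, for which $\xi_n=-1/2+O(1/n)$. Second, Theorem 3 is asymptotic. An exact version would require a decomposition that handles the runs of $R$ and of $R^{-1}$ together.

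## 6 Appendix: Proof of Lemma 2

*Proof.* (i) Let $e'\ge E$ and $q'\le q(R)$ be the total gain and cost from Lemma 1. By the definition of $H_k$,
$$q'-L_k(E)=\frac k4(e'-E)+\text{(total shortfall)}.$$
The first term is $0$ or at least $1$, except that it can equal $3/4=\theta$ when $k=3$. The shortfalls of the inner descents are nonnegative integers, and each end contributes $0$, $\theta$ or more than $1$. Thus the right side is nonnegative, and if it is below 1 it belongs to $\{0,\theta,2\theta\}$.

The right side is also congruent to $\eta_k(E)$ modulo 1. If it is below 1, it equals $\eta_k(E)$ by the uniqueness in (7). If it is at least 1, it is at least $\eta_k(E)$, because $\eta_k(E)<2$. This proves (i). In particular, $\Delta\ge0$ for standard permutations.

(ii) Suppose first that $R_1<R_n$. Let $s_1,\dots,s_d$ be the scores of the neutral positions. By Lemma 1, $\Delta(R)$ is at least $H_k$ minus the total score, so
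$$\Delta(R)\ge\sum_{j=\ell+1}^m\pi_j-(\tau-\nu)(\beta-\alpha)-\sum_{p=1}^ds_p.\tag{11}$$
Split each $\pi_j$ in (11) into two halves. There are $2(m-\ell)=\tau+d-\nu$ halves. We claim that for every $j>\ell$ and every neutral position with gain $\gamma$,
$$\frac{\pi_j}{2}-s_p\ge\begin{cases}1/4,&k=3\text{ and }\gamma=0,\\ 3/4,&\text{otherwise.}\end{cases}\tag{12}$$
The proof uses $\gamma\le2\ell+1\le2j-1$ and has three cases.

- If $\gamma=0$, then $s_p=0$ and $\pi_j/2\ge\pi(1)/2=(k-2)/4$.
- If $\gamma=2g-1$, then $1\le g\le j$, and
$$\frac{\pi_j}{2}-s_p\ge\frac{\pi(g)}{2}-s_p=\varphi(g)-\frac{g^2}{2}>1.$$
- If $\gamma=2g\ge2$, then $g+1\le j$, and
$$\frac{\pi_j}{2}-s_p\ge\frac{\pi(g)+\pi(g+1)}{4}-s_p=\varphi(g)-\frac{2g^2+2g+1}{4}.$$
This equals $3/4$ for $g=1$ and is at least $7/4$ for $g\ge2$.

This proves (12).

*Case $\tau\ge\nu$.* Since $R$ is not standard, there are at least two halves. Match the $\tau-\nu\le2$ copies of $\beta-\alpha$ with halves of $\pi_m$, and the neutral positions with the other halves. By (5), each match of the first kind contributes $(k+1)/8$ to (11). Together with (12), this gives $\Delta(R)\ge3/2$ for $k\ge5$, and $\Delta(R)\ge1/2$ for $k=3$.

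Suppose that $k=3$, $n$ is even and $\Delta(R)=1/2$. Then $\tau=0$, $d=2$, and both neutral positions have $\gamma=0$. In addition, all shortfalls vanish and $e(R)$ equals the total gain. Both ends thus have $v=0$. The $m-1$ inner descents have $h\in\{1,2\}$, with $h=1$ for the rightmost one. Hence $e(R)=2(m-1)+4r$ with $0\le r\le m-2$, so $e(R)\equiv n\pmod4$ and $e(R)\le3n-16$.

*Case $\tau=0$, $\nu=1$.* Here $d\ge1$. Match the neutral positions $2,\dots,d$ with the halves. By (11) and (12), $\Delta(R)\ge\beta-\alpha-s_1$, where
$$s_1\le\max_{g\ge0}\{kg/2-\varphi(g)\}.$$
This maximum over integers $g$ is $0$ for $k=3$, is $1/2$ for $k=5$, and is at most $(k-2)^2/12$ in general. By (5), we get $\Delta(R)\ge-1/4$ for $k=3$ and $\Delta(R)\ge1/2$ for $k=5$. For $k\ge7$,
$$\Delta(R)\ge\frac{k^2-3k-2}{8}-\frac{(k-2)^2}{12}=\frac{k^2-k-14}{24}>1.$$

Finally, suppose that $R_1>R_n$, and let $R'$ be obtained by exchanging these two entries. Then
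$$q(R)-q(R')=(n-1)(R_1-R_n),\qquad e(R)-e(R')\le2(R_1-R_n).$$
We have already shown that $\Delta(R')\ge-1/4$. Since $k\le n-1$ and $n\ge6$,
$$\Delta(R)\ge\Delta(R')+\Big(n-1-\frac k2\Big)(R_1-R_n)\ge-\frac14+\frac{n-1}{2}>1.\qquad∎$$
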